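# Minimax classification for a fixed marginal distribution via sublevel set geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when the input distribution is fixed, the regression function is $\beta$-Hölder with $\beta\ge1$, and the margin condition holds with exponent $\alpha\le1$. Under the strong density assumption, plug-in classifiers attain the excess risk $\delta_n^{1+\alpha}$, where $\delta_n=n^{-\beta/(2\beta+d)}$. However, the matching lower bound requires $\alpha\beta\le d$ and uses an input distribution that changes with $n$. In this paper, we decide whether the rate can be improved for each input distribution that satisfies the assumption in dimension $d\ge2$, and we find the exact rate whenever it can. No improvement is possible for $d\ge3$. In the plane, the answer depends on an explicit thinness condition on the support. When this condition fails and $\alpha<1$, the minimax rate is either $\delta_n^{11/6}$ or $\delta_n^2\log n$. In particular, the uniform distributions on a square and on a disk can have different minimax exponents.

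## 1 Introduction

The difficulty of nonparametric classification is commonly described by the smoothness $\beta$ of the regression function and the margin exponent $\alpha$, which limits the probability of inputs with nearly random labels (Mammen and Tsybakov, 1999). The same description is used in active learning (Minsker, 2012; Locatelli et al., 2017) and contextual bandits (Rigollet and Zeevi, 2010; Hu et al., 2022).

Yang (1999) obtained the minimax rate $\delta_n=n^{-\beta/(2\beta+d)}$ without a margin condition. Audibert and Tsybakov (2007) showed that a plug-in classifier attains $\delta_n^{1+\alpha}$ when the marginal distribution of the input satisfies the strong density assumption. They proved a matching lower bound for $\alpha\beta\le d$ and noted that it does not cover $\alpha\beta>d$.

This lower bound leaves two things unresolved. First, for any $\alpha>0$, it excludes all sufficiently smooth problems. Second, its marginal is redesigned for each sample size, whereas a learner faces one marginal and can often estimate it from unlabeled data. A worst-case bound over marginals does not tell us the best rate for a given one.

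In this paper, we fix the marginal and allow every $\beta\ge1$. We take $\alpha\le1$, which is the range in which the regression function can change sign in the interior of the support (Audibert and Tsybakov, 2007, Proposition 3.4). The paper makes three contributions.

- We turn any smooth function that satisfies the margin condition above the noise level into a minimax lower bound, without altering the marginal (Theorem 1).
- For $d\ge3$, we show that $\delta_n^{1+\alpha}$ cannot be improved for any marginal satisfying the strong density assumption (Theorem 2).
- For $d=2$, we characterize the marginals that permit a faster rate and determine that rate up to constants (Theorem 3). For convex or smooth supports, this gives the minimax rate for all $\alpha\le1$ and $\beta\ge1$ (Proposition 1).

## 2 Preliminaries

This section defines the minimax risk for a fixed marginal and recalls the upper bound for plug-in classifiers.

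### 2.1 Problem settings

Throughout, $d\ge2$, $\beta\ge1$ and $0<\alpha\le1$. We write $\lambda$ for Lebesgue measure and $B(x,r)$ for a closed Euclidean ball. We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. The marginal of $X$ is $\mu$, and the regression function is $f(x)=\mathbb E(Y\mid X=x)$.

The marginal is fixed and satisfies the *strong density assumption*. That is, its support $A$ is compact, its density lies in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$ on $A$, and for some $c_0,r_0\in(0,1]$,
$$\lambda(A\cap B(x,r))\ge c_0\,\lambda(B(x,r))\qquad(x\in A,\ 0<r\le r_0).\tag{1}$$
Convex bodies satisfy (1). So do *$C^2$ domains*, meaning closures of bounded open sets with $C^2$ boundary.

Let $\ell$ be the largest integer strictly below $\beta$, and let $T_xf$ be the Taylor polynomial of order $\ell$ at $x$. The class $\Sigma(\beta,L)$ consists of the $C^\ell$ functions $f:\mathbb R^d\to[-1,1]$ with $|f(y)-T_xf(y)|\le L\|y-x\|^\beta$ for all $x,y$. Define
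$$\mathcal F=\{f\in\Sigma(\beta,L):\ \mu(0<|f|\le t)\le C_0t^\alpha\ \text{ for all }t>0\}.$$
The minimax excess risk is
$$R_n=\inf_{\hat g}\ \sup_{f\in\mathcal F}\ \mathbb E\int|f|\,\mathbf 1\{\hat g\ne\operatorname{sign}f\}\,d\mu,$$
where the classifier $\hat g$ may depend on $\mu$. We call the rate $\delta_n^{1+\alpha}$ *sharp* for $\mu$ if $\limsup_nR_n/\delta_n^{1+\alpha}>0$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\mu,\alpha,\beta,L,C_0$, and rates refer to all large $n$. Upper bounds hold for all $L,C_0>0$. Since $\mathcal F$ can be trivial for small $C_0$, lower bounds and sharpness are asserted for every $L>0$ and every $C_0$ above a threshold that does not depend on $n$.

### 2.2 Plug-in classification

Audibert and Tsybakov (2007, Theorem 3.2) constructed a local polynomial estimator $\hat f_n$ such that
$$\mathbb P(|\hat f_n(x)-f(x)|\ge t)\le C_1\exp(-C_2t^2/\delta_n^2)\tag{2}$$
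for all $f\in\Sigma(\beta,L)$, all $t>0$ and $\mu$-almost all $x$. Their peeling argument, repeated in Appendix B.1, gives the following bound.

**Lemma 1 (Upper bound from sublevel sets).** *Let $\omega(t)=t^a\log^b(e/t)$ with $a\in(0,1]$ and $b\in\{0,1\}$. Suppose that $\mu(0<|f|\le t)\lesssim\omega(t)$ uniformly over $f\in\mathcal F$ and $t\in(0,1]$. Then $\operatorname{sign}\hat f_n$ has excess risk $\lesssim\delta_n\omega(\delta_n)$ uniformly over $\mathcal F$.*

In particular, $R_n\lesssim\delta_n^{1+\alpha}$ always holds.

## 3 Sublevel sets and minimax risk

In this section, we prove a converse to Lemma 1 and derive two ways of applying it. Fix a closed ball $D$ containing $A$ in its interior. The *Hölder norm* of a function on a ball is the sum of the supremum norms of its derivatives up to order $\ell$ and the $(\beta-\ell)$-Hölder seminorms of those of order $\ell$.

### 3.1 A lower bound that preserves the marginal

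We call $F$ an *$(H,\delta)$-template* if its Hölder norm on $D$ is at most $H$ and
$$\mu(|F|\le t)\le Ht^\alpha\qquad\text{for all }t\ge\delta.$$

**Theorem 1 (Lower bound from sublevel sets).** *For every $H>0$, there are $c,C_*>0$, depending only on $H,\mu,\alpha,\beta,L$, with the following property. If $C_0\ge C_*$, $0<\delta\le\delta_n$ and $F$ is an $(H,\delta)$-template, then*
$$R_n\ge c\,\delta\,\mu(|F|\le\delta).$$

A template may violate the margin condition below the level $\delta$, and so may the functions obtained by adding bumps to it. The proof, in Appendix A, uses the Hardy–Littlewood maximal inequality to find one constant shift that restores the condition for all sign patterns of the bumps.

### 3.2 Templates from translations

The next two lemmas are proved in Appendix B. The first allows templates to be designed for Lebesgue measure. Let $D_0=B(0,\operatorname{diam}D+1)$.

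**Lemma 2 (Averaging over translations).** *Suppose that $F_n$ has Hölder norm at most $H$ on $D_0$ and that $\lambda(D_0\cap\{|F_n|\le t\})\le Ht^\alpha$ for $t\ge\delta_n$, with $H$ independent of $n$. Then*
$$R_n\gtrsim\delta_n\,\lambda\big(B(0,1)\cap\{|F_n|\le\delta_n\}\big).$$

The second applies when a function satisfies the margin condition only because of its position relative to the support.

**Lemma 3 (Instability implies sharpness).** *Let $F$ have finite Hölder norm on every ball, and let $\mu(|F|\le t)\le Ht^\alpha$ for all $t>0$. Suppose that, for some $x_0\in A$ and every $\eta>0$,*
$$\limsup_{t\to0}\ t^{-\alpha}\lambda\big(B(x_0,\eta)\cap\{|F|\le t\}\big)=\infty.$$
*Then $\delta_n^{1+\alpha}$ is sharp for $\mu$.*

## 4 Minimax rates for a fixed marginal

We now state the main results, beginning with the dimensions in which sharpness does not depend on the support. Appendix C contains the proofs.

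### 4.1 Dimension at least three

**Theorem 2 (Sharpness for every marginal).** *Let $d\ge3$. Then $\delta_n^{1+\alpha}$ is sharp for $\mu$. Moreover, $R_n\asymp\delta_n^{1+\alpha}$ if $d\ge4$, if $\alpha\le3/4$, or if $A$ is a convex body or a $C^2$ domain.*

Theorem 2 places no restriction on $\alpha\beta$. For $d\ge4$, the templates are powers of $\|x-x_0\|^2-a$, whose zero set is a small sphere. Tuning its radius to $n$ produces every margin exponent.

### 4.2 A dichotomy in the plane

Let $d=2$ and $\alpha<1$. Set
$$m=\begin{cases}3,&\alpha\le5/6,\\2,&\alpha>5/6,\end{cases}\qquad\gamma=\min\{\beta,m+1\},\qquad\alpha_0=\max\Big\{\frac34,\ \frac12+\frac1\beta\Big\}.$$
We call $A$ *thin* if there are orthonormal coordinates $(u,v)$, centered at a point of $A$, in which
$$\lambda(A\cap Q_t)=O(t^\alpha)\quad\text{as }t\to0,\qquad Q_t=\{|u|\le t^{1/2},\ |v|\le t^{1/\gamma}\}.$$
The rectangle $Q_t$ has area $4t^{1/2+1/\gamma}$. Checking both values of $m$ gives
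$$\alpha\le\tfrac12+\tfrac1\gamma\iff\alpha\le\alpha_0.\tag{3}$$
Hence every support is thin when $\alpha\le\alpha_0$.

**Theorem 3 (Planar dichotomy).** *Let $d=2$.*

*(a) If $\alpha<1$ and $A$ is thin, then $\delta_n^{1+\alpha}$ is sharp for $\mu$.*

*(b) If $\alpha<1$ and $A$ is not thin, then*
$$R_n\asymp\begin{cases}\delta_n^{11/6},&\alpha\le5/6,\\ \delta_n^2\log n,&\alpha>5/6.\end{cases}$$

*(c) If $\alpha=1$, then $R_n\asymp\delta_n^2$.*

Thus $\delta_n^{1+\alpha}$ can be improved exactly when $d=2$, $\alpha\notin\{5/6,1\}$ and $A$ is not thin. On a support that is not thin, the margin condition restricts the critical points at which $f$ can vanish. The worst remaining one is the cusp $u^2+v^3$ for $\alpha\le5/6$, and the saddle $uv$ for $5/6<\alpha<1$. Their sublevel sets have areas of order $t^{5/6}$ and $t\log(1/t)$.

### 4.3 Convex and smooth supports

For a unit vector $e$, let $z(x)=\langle e,x\rangle-\min_{y\in A}\langle e,y\rangle$. We say that $A$ has a *convex cap of order $q$* if, for some $e$, the set $A\cap\{z\le a\}$ is convex for small $a$ and has volume $O(a^q)$ as $a\to0$.

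**Proposition 1.** *Let $d=2$ and $\alpha<1$.*

*(a) A convex body is thin if and only if $\alpha\le\alpha_0$ or it has a convex cap of order $2\alpha$.*

*(b) A $C^2$ domain is thin if and only if $\alpha\le\alpha_0$.*

*(c) If $A$ is a thin convex body or a thin $C^2$ domain, then $R_n\asymp\delta_n^{1+\alpha}$.*

All upper bounds in this section are attained by $\operatorname{sign}\hat f_n$, which uses neither $\mu$ nor $\alpha$. The lower bounds allow the classifier to know $\mu$, so unlabeled data cannot improve these rates.

## 5 Related work

**Lower bounds under the margin condition:** The closest result is Theorem 3.5 of Audibert and Tsybakov (2007), discussed in Section 1. Like them, we use the hypercube method of Assouad (1983). Rigollet and Zeevi (2010) used a uniform marginal for bandits with $\beta\le1$. Locatelli et al. (2017) proved an active learning lower bound for arbitrary smoothness at $\alpha=1$. A lower bound for one marginal applies to every class of marginals containing it, while Theorem 3 shows that individual members of such a class can be strictly easier.

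**Dependence on the marginal:** Kerkyacharian et al. (2014) studied classes with a fixed marginal under entropy conditions. Ben-David et al. (2008) proposed evaluating unlabeled data separately for each marginal. The domain is known to affect minimax rates in convex regression (Han and Wellner, 2016) and pointwise density estimation (Bertin and Klutchnikoff, 2026). Here the estimation bound (2) is the same for all supports, and the shape enters only through the margin condition.

**Stability of sublevel sets:** Varchenko (1976) showed that, in three variables, a small perturbation can worsen the exponent of a real singularity. Our spherical templates adapt the mechanism of his example, in which a point zero of a square opens into a surface. Karpushkin (1986) and Phong et al. (1999) proved stability for analytic functions of two variables. The exponents of the cusp and the saddle, and the reduction to one variable in Appendix C.3, are classical. We prove the required estimates directly because our functions have finite smoothness.

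## 6 Examples

**Example 1:** Let $\mu$ be uniform on a square or a disk, and let $\beta\ge4$. A corner of the square gives a convex cap of order 2. Theorem 3 and Proposition 1 yield the following rates.

| Margin exponent | Square | Disk |
|---|---|---|
| $0<\alpha\le3/4$ | $\delta_n^{1+\alpha}$ | $\delta_n^{1+\alpha}$ |
| $3/4<\alpha\le5/6$ | $\delta_n^{1+\alpha}$ | $\delta_n^{11/6}$ |
| $5/6<\alpha<1$ | $\delta_n^{1+\alpha}$ | $\delta_n^2\log n$ |
| $\alpha=1$ | $\delta_n^2$ | $\delta_n^2$ |

For $\beta=4$ and $\alpha=0.85$, the rates are $n^{-0.74}$ and $n^{-0.8}\log n$. Any $C^2$ rounding of the corners, however small, gives the square the rates of the disk.

**Example 2:** Let $A$ be the planar $\ell_p$ ball with $1\le p\le2$. Its largest cap order is $1+1/p$, attained on the coordinate axes. Hence $R_n\asymp\delta_n^{1+\alpha}$ for $\alpha\le\frac12+1/\min\{\beta,2p\}$, and Theorem 3(b) applies to all larger $\alpha<1$.

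## 7 Concluding remarks

Smoothness, margin exponent and dimension do not determine the minimax rate, even for a uniform marginal on a convex set. For $d\ge2$, $\beta\ge1$ and $\alpha\le1$, we have identified every marginal under the strong density assumption for which the usual rate can be improved, together with the improved rate. For general supports in dimensions two and three, some of our sharpness results give a lower bound only along a subsequence of sample sizes. We do not know whether the minimax risk can oscillate in those cases.

## Appendix A Proof of Theorem 1

**[Step 1] Construction.** Let $h=n^{-1/(2\beta+d)}$, so that $\delta\le h^\beta$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. For a grid of cubes of side $h$, let $\varphi_j$ be the rescaled copies of $\varphi$ on the cubes that meet $A$. Define
$$S_j=A\cap\{\varphi_j=1\}\cap\{|F|\le\delta\}.$$
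By averaging over translations of the grid, we can choose it so that $\sum_j\mu(S_j)\ge2^{-d}\mu(|F|\le\delta)$.

Let $\chi$ be a smooth cutoff equal to 1 on $A$ and supported in the interior of $D$. For signs $\sigma=(\sigma_j)$ and $s\in[-\delta,\delta]$, set
$$G_\sigma=F-s+3\delta\sum_j\sigma_j\varphi_j,\qquad f_\sigma=\varepsilon\chi G_\sigma.$$
The derivatives of order $i$ of $3\delta\sum_j\sigma_j\varphi_j$ are $O(h^{\beta-i})$ for $i\le\ell+1$. Its Hölder norm is therefore bounded independently of $n,\delta,\sigma$. We can thus fix $\varepsilon>0$ such that $f_\sigma\in\Sigma(\beta,L)$, $|f_\sigma|\le1/2$ and $48\varepsilon^2\mu_{\max}\le1/2$. On $S_j$, we have $\sigma_jf_\sigma\ge\varepsilon\delta$.

**[Step 2] Choice of the shift.** Put $F_\pm=F\pm3\delta\sum_j\varphi_j$ and $I=[-2\delta,2\delta]$. Define a measure on $\mathbb R$ by
$$\nu(E)=\mu(F_+\in E\cap I)+\mu(F_-\in E\cap I).$$
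Its total mass is at most $2\mu(|F|\le5\delta)\le10H\delta^\alpha$. The maximal inequality for finite measures (Rudin, 1987, Theorem 7.4) states that, for $w>0$,
$$\lambda\Big\{s:\ \sup_{t>0}\frac{\nu([s-t,s+t])}{2t}>w\Big\}\le\frac{3\nu(\mathbb R)}w.$$
For $w=30H\delta^{\alpha-1}$, the right side is at most $\delta$. Hence some $s\in[-\delta,\delta]$ satisfies $\nu([s-t,s+t])\le60H\delta^{\alpha-1}t$ for all $t>0$. Fix this $s$.

The bumps have disjoint supports, so $G_\sigma(x)$ equals $F_+(x)-s$ or $F_-(x)-s$ at every $x$. For $t\le\delta$ and every $\sigma$, it follows that
$$\mu(|G_\sigma|\le t)\le\nu([s-t,s+t])\le60H\delta^{\alpha-1}t\le60Ht^\alpha,$$
where the last step uses $\alpha\le1$. For $t>\delta$, we have $\mu(|G_\sigma|\le t)\le\mu(|F|\le5t)\le5Ht^\alpha$. Thus all $f_\sigma$ belong to $\mathcal F$ when $C_0\ge C_*:=60H\varepsilon^{-\alpha}$.

**[Step 3] Testing.** Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. Bounding the Kullback–Leibler divergence of each label by its $\chi^2$ divergence, the laws of the samples satisfy
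$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le n\int\frac{(f_\sigma-f_{\sigma'})^2}{1-f_{\sigma'}^2}\,d\mu\le48\varepsilon^2\mu_{\max}\,n\delta^2h^d\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For any classifier and any $x\in S_j$, the average of $\mathbb P_\sigma(\hat g(x)\ne\sigma_j)$ over $\sigma$ is therefore at least $1/4$. Consequently,
$$R_n\ge\frac{\varepsilon\delta}4\sum_j\mu(S_j)\ge2^{-d-2}\varepsilon\,\delta\,\mu(|F|\le\delta).\qquad\square$$

## Appendix B Proofs of the lemmas in Sections 2 and 3

### B.1 Proof of Lemma 1

A wrong sign at $x$ requires $|\hat f_n(x)-f(x)|\ge|f(x)|$. By (2), the excess risk is at most $C_1\int|f|\exp(-C_2f^2/\delta_n^2)\,d\mu$. Split the integral at the levels $|f|=2^i\delta_n$. Since $\omega(\min\{2^i\delta_n,1\})\le2^i\omega(\delta_n)$, the integral is
$$\lesssim\delta_n\omega(\delta_n)\Big(1+\sum_{i\ge1}4^ie^{-C_24^{i-1}}\Big)\lesssim\delta_n\omega(\delta_n).\qquad\square$$

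### B.2 Proof of Lemma 2

Let $E=B(0,1)\cap\{|F_n|\le\delta_n\}$. Fubini's theorem gives $\int\mu(E+y)\,dy=\lambda(E)$, and the integrand vanishes unless $y$ is within distance 1 of $A$. Some such $y$ therefore satisfies $\mu(E+y)\gtrsim\lambda(E)$. Since $D-y\subseteq D_0$, the function $F_n(\cdot-y)$ is an $(H\max\{1,\mu_{\max}\},\delta_n)$-template. Apply Theorem 1. $\square$

### B.3 Proof of Lemma 3

Let $\eta\in(0,1)$ be small, and write $F_y=F(\cdot-y)$ for $\|y\|\le\eta$. Since $\beta\ge1$, we have $|F_y-F|\le M\eta$ on $A$ for a constant $M$. Hence
$$\mu(|F_y|\le t)\le\mu(|F|\le2t)\le2Ht^\alpha\qquad(t\ge M\eta).\tag{4}$$
For $E_t=B(x_0,\eta/2)\cap\{|F|\le t\}$, Fubini's theorem gives
$$\int_{\|y\|\le\eta}\mu(|F_y|\le t)\,dy\ge\lambda(E_t)\,\mu(B(x_0,\eta/2)).$$
The last factor is positive. By hypothesis, there is thus a $y$ for which the set $\{t>0:\mu(|F_y|\le t)\ge3Ht^\alpha\}$ is nonempty. Its supremum $\delta$ lies in $(0,M\eta]$ by (4). Monotonicity in $t$ yields
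$$\mu(|F_y|\le\delta)\ge3H\delta^\alpha,\qquad\mu(|F_y|\le t)\le3Ht^\alpha\quad(t\ge\delta).$$
So $F_y$ is an $(H',\delta)$-template with $H'$ independent of $\eta$.

Let $n$ be the largest integer with $\delta_n\ge\delta$. Then $\delta_n\le2\delta$, and Theorem 1 gives $R_n\gtrsim\delta_n^{1+\alpha}$ with a constant independent of $\eta$. As $\eta\to0$, these values of $n$ tend to infinity. $\square$

## Appendix C Proofs for Section 4

### C.1 Preliminaries and proof of Theorem 2

Set $k=\lceil1/\alpha\rceil$ and $\kappa=\alpha k$. Then $1\le\kappa<1+\alpha\le2$. Also, $\kappa\le3/2$ for $\alpha\le3/4$, and $\kappa=2\alpha$ for $1/2\le\alpha<1$.

Let $x_*$ be a point of $A$ of largest norm $R$, and put $z_*(x)=R-\langle x,x_*\rangle/R$. On $A$, we have $\|x-x_*\|^2\le2Rz_*(x)$. Therefore,
$$\lambda(A\cap\{z_*\le a\})\lesssim a^{(d+1)/2}.\tag{5}$$
If $A$ is a $C^2$ domain, the same inequality shows that near $x_*$ it is the epigraph of a function with positive definite Hessian. Its small caps lie in this neighborhood, so they are convex. Thus every convex body and every $C^2$ domain has a convex cap of order $(d+1)/2$.

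**Lemma 4.** *We have $R_n\gtrsim\delta_n^{1+\alpha}$ if (i) $\kappa=1$, or (ii) $d\ge3$ and $\kappa\le d/2$, or (iii) $A$ has a convex cap of order $\kappa$. In addition, (iv) the rate is sharp whenever $\kappa\le(d+1)/2$.*

*Proof.* For (i), apply Lemma 2 to $F_n(x)=x_1^k$. From now on, let $\kappa>1$ and $r=\delta_n^{1/k}$. For (ii) and (iii), it suffices to find a polynomial $g$ of degree at most two, with coefficients bounded in $n$, such that
$$\mu(|g|\le r)\gtrsim r^\kappa,\qquad\mu(|g|\le\rho)\lesssim\rho^\kappa\quad(r\le\rho\le1).\tag{6}$$
Indeed, $g^k$ is then a template with $\mu(|g^k|\le\delta_n)\gtrsim\delta_n^\alpha$, and Theorem 1 applies.

(ii) Fix $x_0\in A$ and let $w=r^{(\kappa-1)/(d-2)}$, so that $r\le w^2\le1$. By (1), $\mu(B(x_0,w))\gtrsim w^d$. Cover $[0,w^2]$ by $O(w^2/r)$ intervals $[a-r,a+r]$ with $a\in[0,w^2]$. For one of these values of $a$, the polynomial $g(x)=\|x-x_0\|^2-a$ satisfies $\mu(|g|\le r)\gtrsim rw^{d-2}=r^\kappa$. For $r\le\rho\le1$, the volume of a spherical shell gives
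$$\mu(|g|\le\rho)\lesssim\rho(w^2+\rho)^{d/2-1}\lesssim\rho r^{\kappa-1}+\rho^{d/2}\lesssim\rho^\kappa.$$

(iii) Let $z$ define the cap, and let $S(a)$ be the $(d-1)$-dimensional volume of $A\cap\{z=a\}$. Small caps have positive volume by (1). By the Brunn–Minkowski inequality, $S^{1/(d-1)}$ is concave near zero. Since the cap volume is $o(a)$, we have $S(0+)=0$. On some interval $(0,a_0]$, the function $S$ is therefore positive, continuous and nondecreasing, and $S(2a)\le2^{d-1}S(a)$ for $a\le a_0/2$.

For large $n$, we have $r\le a_0/2$ and can choose $a\le a_0/2$ with $S(a)=r^{\kappa-1}$. Take $g=z-a$. Then $\mu(|g|\le r)\gtrsim rS(a)=r^\kappa$. If $r\le\rho\le a$, then $\mu(|g|\le\rho)\lesssim\rho S(2a)\lesssim\rho^\kappa$. If $\rho>a$, then $\mu(|g|\le\rho)\le\mu(z\le2\rho)\lesssim\rho^\kappa$. This proves (6).

(iv) By (5), $F=z_*^k$ satisfies $\mu(|F|\le t)\lesssim t^\alpha$. In any fixed ball around $x_*$, its sublevel sets have volume of order $t^{1/k}$. Since $1/k<\alpha$, Lemma 3 applies. $\square$

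*Proof of Theorem 2.* Lemma 1 gives the upper bound. Sharpness follows from Lemma 4(iv), because $\kappa<2\le(d+1)/2$. If $d\ge4$ or $\alpha\le3/4$, then $\kappa\le d/2$ and Lemma 4(ii) applies. For convex bodies and $C^2$ domains, use Lemma 4(iii). $\square$

### C.2 Proof of the lower bounds in Theorem 3

Part (c) follows from Lemmas 1 and 4(i). Assume that $\alpha<1$.

**[Step 1] Sublevel sets of the cusp.** Let $P_s=\{|u|\le s^{1/2},|v|\le s^{1/3}\}$. For a compact set $E$, let $\pi_E(s)$ be the length of the projection of $E\cap P_s$ onto the $v$-axis. We claim that
$$\lambda(E\cap\{|u^2+v^3|\le t\})\le\lambda(E\cap P_{3t})+\sum_{s=2^it,\ i\ge2}4ts^{-1/2}\,\pi_E(2s).\tag{7}$$
Consider a point with $|u^2+v^3|\le t$. If $|v|^3\le2t$, it lies in $P_{3t}$. Otherwise, $s/2<|v|^3\le s$ for one of the listed values of $s$, and $v<0$. Then $u^2\in[|v|^3-t,|v|^3+t]\subseteq[s/4,2s]$. The point lies in $P_{2s}$, and for a given $v$ the possible values of $u$ have total length at most $4ts^{-1/2}$. This proves (7).

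**[Step 2] The lower bounds in (b).** For $E=D_0$, we have $\pi_E(s)\le2s^{1/3}$, so (7) is $O(t^{5/6})$. The sublevel set also contains $P_{t/2}$, whose area is of order $t^{5/6}$. If $\alpha\le5/6$, Lemma 2 with $F_n=u^2+v^3$ gives $R_n\gtrsim\delta_n^{11/6}$.

In any fixed disk centered at the origin, $\{|uv|\le t\}$ has area of order $t\log(e/t)$ for $t\le1$, which is $O(t^\alpha)$. Lemma 2 with $F_n=uv$ gives $R_n\gtrsim\delta_n^2\log n$.

**[Step 3] Part (a) for $\alpha\le\alpha_0$.** If $\alpha\le3/4$, use Lemma 4(iv). If $3/4<\alpha\le1/2+1/\beta$, take
$$F_n=u^2+(v-w)_+^\beta+(-v-w)_+^\beta,\qquad w=\delta_n^{\alpha-1/2}.$$
These functions have bounded Hölder norms on $D_0$. Their sublevel sets have area of order $t^{1/2}(w+t^{1/\beta})$. This is $O(t^\alpha)$ for $\delta_n\le t\le1$, and it is at least $\delta_n^\alpha$ at $t=\delta_n$. The latter sublevel set lies in $B(0,1)$ for large $n$. Lemma 2 gives $R_n\gtrsim\delta_n^{1+\alpha}$ for all large $n$.

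**[Step 4] Part (a) for $\alpha>\alpha_0$.** Use the coordinates in the definition of thinness. If $\gamma\in\{\beta,4\}$, take $F=u^2+|v|^\gamma$. Its Hölder norm is finite on every ball, and $\{|F|\le t\}\subseteq Q_t$. Hence $\mu(|F|\le t)\lesssim t^\alpha$.

In the remaining case, $\gamma=3<\beta$ and $Q_s=P_s$. Take $F=u^2+v^3$. For $s\le r_0^2$, choose a maximal collection of points of $A\cap P_s$ whose $v$-coordinates are more than $2s^{1/2}$ apart, and let $N$ be its size. The disks of radius $s^{1/2}$ around these points are disjoint and lie in $P_{8s}$. By (1) and thinness, $Ns\lesssim s^\alpha$. By maximality,
$$\pi_A(s)\le4Ns^{1/2}\lesssim s^{\alpha-1/2}.$$
This bound extends to $s>r_0^2$ because $A$ is bounded. Since $\alpha<1$, (7) now gives
$$\mu(|F|\le t)\lesssim t^\alpha+\sum_{i\ge2}t(2^it)^{\alpha-1}\lesssim t^\alpha.$$

In both cases, $\{|F|\le t\}$ contains $Q_{t/2}$. These rectangles shrink to a point of $A$, and $t^{-\alpha}\lambda(Q_{t/2})\to\infty$ by (3). Lemma 3 proves (a). $\square$

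### C.3 Proof of the upper bound in Theorem 3(b)

Since $A$ is not thin, we have $\alpha>\alpha_0$. This implies $\beta>m$. It also implies $\alpha\beta'>2$, where $\beta'=\min\{\beta,3\}$. Let $\omega(t)=t^{5/6}$ if $m=3$, and $\omega(t)=t\log(e/t)$ if $m=2$. By Lemma 1, it suffices to prove
$$\sup_{g\in\mathcal F}\lambda(A\cap\{0<|g|\le t\})\lesssim\omega(t)\qquad(0<t\le1).\tag{8}$$

**[Step 1] Compactness.** For $f\in\Sigma(\beta,L)$, the polynomial $T_xf$ is bounded by $1+L$ on $B(x,1)$. With $r=\|x-y\|$, the polynomial $T_xf-T_yf$ is $O(r^\beta)$ on $B(y,r)$. Equivalence of norms on polynomials shows that the derivatives of $f$ up to order $\ell$ are uniformly bounded, and those of order $\ell$ are uniformly $(\beta-\ell)$-Hölder. By the Arzelà–Ascoli theorem, $\Sigma(\beta,L)$ is compact under locally uniform convergence of these derivatives.

If $f_i\in\mathcal F$ converge to $f$ and $t'>t$, Fatou's lemma gives
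$$\mu(0<|f|\le t)\le\liminf_i\mu(0<|f_i|\le t')\le C_0(t')^\alpha.$$
Thus $\mathcal F$ is closed, and hence compact.

It is therefore enough to prove a local statement: each $(f,x_0)\in\mathcal F\times A$ has a neighborhood $\mathcal N\times U$ such that (8) holds with $\mathcal N$ in place of $\mathcal F$ and $A\cap U$ in place of $A$. The constant may depend on $(f,x_0)$, since finitely many such neighborhoods cover $\mathcal F\times A$.

**[Step 2] A gap for the Taylor coefficients.** Let $J_g(x)$ be the largest absolute value of the partial derivatives of $g$ of orders 0, 1 and 2 at $x$. We claim that, for some $c>0$,
$$J_g(x)=0\quad\text{or}\quad J_g(x)\ge c\qquad(g\in\mathcal F,\ x\in A).\tag{9}$$

We use a Remez-type inequality. There is $\theta>0$ such that, for every disk $B$ and every nonzero polynomial $p$ of degree at most two,
$$\lambda\{y\in B:|p(y)|\le\theta\sup\nolimits_B|p|\}\le\tfrac{c_0}2\lambda(B).$$
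Otherwise, rescaling to the unit disk, normalizing and taking a limit would give a nonzero polynomial that vanishes on a set of positive area.

Let $p$ be the second-order Taylor polynomial of $g$ at $x$, and suppose that $p\ne0$. By Step 1, $|g-p|\le Mr^{\beta'}$ on $B(x,r)$ for $r\le1$, with a uniform constant $M>0$. Put $N(r)=\sup_{B(x,r)}|p|$. Since $\beta'>2$, we have $N(r)/r^{\beta'}\to\infty$ as $r\to0$.

Suppose that $\theta N(r)=Mr^{\beta'}$ for some $r\le r_0$. By (1), the part of $A\cap B(x,r)$ where $|p|>\theta N(r)$ has area at least $c_0\pi r^2/2$. On this part, $0<|g|\le(1+1/\theta)Mr^{\beta'}$. The margin condition gives $r^2\lesssim r^{\alpha\beta'}$. As $\alpha\beta'>2$, this is impossible for $r\le r_1$, where $r_1\in(0,r_0]$ is a uniform constant. By continuity, $\theta N(r_1)>Mr_1^{\beta'}$. Since $N(r_1)\lesssim J_g(x)$, claim (9) follows.

**[Step 3] The elementary cases.** If $J_f(x_0)=0$, then $J_g(x)<c$ on a neighborhood $\mathcal N\times U$. By (9), every $g\in\mathcal N$ vanishes on $A\cap U$, so the local statement holds.

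If $f(x_0)\ne0$, then $|g|$ is bounded below on a neighborhood. If $\nabla f(x_0)\ne0$, the same is true of the absolute value of one partial derivative of $g$. In either case, taking $U$ to be a small square gives $\lambda(U\cap\{|g|\le t\})\lesssim t$ uniformly over $\mathcal N$.

**[Step 4] The remaining singularities.** Now suppose that $f(x_0)=0$, $\nabla f(x_0)=0$ and the Hessian at $x_0$ is nonzero. Choose orthonormal coordinates centered at $x_0$ with $f_{uv}(0)=0$ and $f_{uu}(0)\ne0$. Since $\mathcal F=-\mathcal F$, we may assume that $f_{uu}(0)>0$.

We claim that $\partial_v^jf(0)\ne0$ for some $2\le j\le m$. Suppose not. The Taylor expansion of order $m$, together with $|u|v^2\le u^2+v^4$ when $m=3$, then gives
$$|f(u,v)|\lesssim u^2+|v|^\gamma$$
near the origin. Hence $|f|\lesssim t$ on $Q_t$ for small $t$. Near the origin, $f$ is strictly convex in $u$, so its zero set there has area zero. The margin condition now yields $\lambda(A\cap Q_t)=O(t^\alpha)$. This contradicts the assumption that $A$ is not thin. Fix an index $j$ as in the claim.

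**[Step 5] Reduction to one variable.** For $g$ near $f$, set $\tau=-g_{uv}/g_{uu}$, and define $W_j$ by the appropriate formula below:
$$W_2=g_{vv}+2\tau g_{uv}+\tau^2g_{uu},\qquad W_3=g_{vvv}+3\tau g_{uvv}+3\tau^2g_{uuv}+\tau^3g_{uuu}.$$
For $g=f$ at the origin, $\tau=0$ and $W_j=\partial_v^jf(0)\ne0$. Since $j\le\ell$, we can choose $b,\rho>0$ and $\mathcal N$ such that $g_{uu}\ge b$ and $|W_j|\ge b$ on $[-\rho,\rho]^2$ for all $g\in\mathcal N$.

We have $f_u(-\rho,0)<0<f_u(\rho,0)$. Shrink $\mathcal N$ and choose $\rho'\in(0,\rho]$ so that $g_u(-\rho,v)<0<g_u(\rho,v)$ for all $g\in\mathcal N$ and $|v|\le\rho'$. Let $U=(-\rho,\rho)\times(-\rho',\rho')$.

For each $v$, the function $g(\cdot,v)$ has a unique minimizer $\psi(v)$ in $(-\rho,\rho)$. By the implicit function theorem, $\psi$ is $C^{j-1}$ and $\psi'=\tau$. Put $G(v)=g(\psi(v),v)$, so that $G'(v)=g_v(\psi(v),v)$. Differentiating further and using $g_{uv}+\tau g_{uu}=0$ gives $G^{(j)}(v)=W_j(\psi(v),v)$. Thus $|G^{(j)}|\ge b$, and
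$$\lambda\{|v|<\rho':|G(v)|\le s\}\lesssim s^{1/j}\qquad(s>0).\tag{10}$$
This is the standard one-dimensional sublevel estimate (Carbery et al., 1999). To check it, note that a set of length $a>0$ contains $j+1$ points with mutual distances at least $a/(j+1)$. If $|G|\le s$ at these points, the divided difference of $G$ on them is $O(s/a^j)$. It also equals $G^{(j)}(\xi)/j!$ for some $\xi$, which gives (10).

**[Step 6] Integration.** Fix $v$, and write $q(u)=g(u,v)$ and $G=G(v)$. Strong convexity gives
$$q(u)-G\ge\tfrac b2(u-\psi(v))^2,\qquad q'(u)^2\ge2b\,(q(u)-G).$$
Consider the set $\{|u|<\rho:|q(u)|\le t\}$. It is empty if $G>t$. If $-2t\le G\le t$, the first inequality bounds its length by $O(\sqrt t)$. If $G<-2t$, it consists of at most two intervals, on which $|q'|\ge\sqrt{b|G|}$ by the second inequality. In all cases, its length is $O\big(t/\sqrt{t+|G|}\big)$.

Integrate over $v$ and split at the levels $|G|=2^it$. Since $|G|\le1$, (10) gives
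$$\lambda(U\cap\{|g|\le t\})\lesssim\int_{-\rho'}^{\rho'}\frac{t\,dv}{\sqrt{t+|G(v)|}}\lesssim\sum_{i\ge0:\ 2^it\le2}t\,(2^it)^{1/j-1/2},$$
uniformly over $g\in\mathcal N$. The sum is $O(t\log(e/t))$ for $j=2$ and $O(t^{5/6})$ for $j=3$. As $j\le m$, it is $O(\omega(t))$. This proves the local statement, and hence (8). $\square$

### C.4 Proof of Proposition 1

(a) Each of the two conditions implies thinness. For the second, take $u=z$ and center the coordinates at a point of $A$ where $z=0$.

Conversely, let $A$ be a thin convex body with $\alpha>\alpha_0$, so that $\gamma>2$. Work in the coordinates given by thinness, and put $a=t^{1/2}$ and $b=t^{1/\gamma}$. Then $a=o(b)$ as $t\to0$. Since $A$ is convex and has interior, for small $t$ it contains a point $y$ with $|u(y)|=a$ and $|v(y)|=O(a)$.

Suppose that $A\cap\{|u|\le a\}$ is not contained in $Q_t$. By convexity, $A\cap Q_t$ contains a point $p$ with $|v(p)|=b$. The triangle with vertices $0,y,p$ lies in $A\cap Q_t$ and has area at least $(ab-O(a^2))/2\gtrsim t^{1/2+1/\gamma}$. By (3), this contradicts thinness once $t$ is small.

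Hence $\lambda(A\cap\{|u|\le a\})=O(a^{2\alpha})=o(a)$. The line $u=0$ therefore misses the interior of $A$. It is a supporting line and gives a convex cap of order $2\alpha$.

(b) Sufficiency follows from (3). Conversely, every point of a $C^2$ domain lies in a closed disk contained in the domain. If the domain is thin, then one of these disks is thin. For $\alpha>\alpha_0$, part (a) would give that disk a cap of order $2\alpha>3/2$, which is impossible.

(c) Lemma 1 gives the upper bound. For $\alpha\le3/4$, the cap of order $3/2$ from Appendix C.1 and Lemma 4(iii) give the lower bound. For $3/4<\alpha\le\alpha_0$, use Step 3 of Appendix C.2. For $\alpha>\alpha_0$, parts (a) and (b) provide a convex cap of order $2\alpha=\kappa$, and Lemma 4(iii) applies again. $\square$
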